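# Tight Iteration Bounds for Scaling Potential Reduction in Harmonically Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturm and Zhang gave two potential reduction algorithms for convex programs whose objective and $m$ constraints are $k$-harmonically convex on a bounded feasible set with a Slater point. We determine the worst-case complexity of both. The algorithm that updates a lower bound needs only $O(k^{3/2}\sqrt{m+k}\,\log(1/\epsilon))$ iterations, plus a term independent of $\epsilon$, provided its initial bound is strictly below the optimal value. The algorithm that is given the optimal value, but not $k$, needs $O(k(m+k)\log(1/\epsilon))$ iterations, again plus a term independent of $\epsilon$. For sufficiently large $m$ and $k$ and sufficiently small $\epsilon$, we construct programs on which these bounds are attained with exact line search. The programs have at most three variables, contain redundant constraints, and depend on $\epsilon$. They also show that an exact initial lower bound can slow the updating algorithm by a factor of order $\sqrt{m/k}$.

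**Key Words:** Convex programming, harmonic convexity, potential reduction methods, lower bounds.

## 1 Introduction

We study two interior point algorithms for the problem

$$\text{(CP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in\mathcal R^n,$$

where each function is $k$-harmonically convex: its Hessians at any two feasible points agree within a factor $k$.

Under a condition of this kind, Mehrotra and Sun (Ref. 1) and Sun and Qi (Ref. 2) analyzed short step path following. Their bound, as quoted in Ref. 3, is $O(\sqrt m\,k^6\log(1/\epsilon))$. Zhang (Ref. 4) treated the Iri-Imai method. Sturm and Zhang (Ref. 3) then obtained a much milder dependence on $k$, with a linear dependence on $m$, from two scaling potential reduction algorithms. The first requires the optimal value $z^*$. The second requires $k$ and updates a lower bound on $z^*$. Later linearly convergent methods, such as those of Doikov and Nesterov (Ref. 5), solve a constrained subproblem in each iteration, so their counts measure something different.

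For linear programming, Ye (Ref. 6), Freund (Ref. 7) and Gonzaga (Ref. 8) showed that potential reduction can achieve a square root dependence on $m$. Lower bounds for potential reduction methods in linear programming are due to Anstreicher (Ref. 9), Powell (Ref. 10), and Bertsimas and Luo (Ref. 11). These results do not involve $k$.

We find the order of the worst case of both algorithms of Ref. 3, without modifying them. The coefficient of $\log(1/\epsilon)$ is shown below, where $z^0$ is the initial lower bound.

| Algorithm | Bound in Ref. 3 | Worst case |
|---|---|---|
| $z^*$ known | $O(mk^2)$ | $\Theta(k(m+k))$ |
| $k$ known, $z^*-z^0$ a fixed positive fraction of $f(x^0)-z^0$ or more | $O(k(m+k))$ | $\Theta(k^{3/2}\sqrt{m+k})$ |
| $k$ known, $z^0=z^*$ | $O(k(m+k))$ | $\Theta(k(m+k))$ |

The second row is the main result. The upper bounds hold for all $m,k\ge1$. The lower bounds assume exact line search, $m$ and $k$ above an absolute constant, and $\epsilon$ small; in the second row the fraction is at most $1/3$. Theorem 5.1 gives one formula that interpolates between the last two rows.

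Section 2 recalls the algorithms. Sections 3 and 4 prove the upper bounds, Section 5 constructs the examples, and Section 6 concludes.

## 2 Preliminaries

Write $g_0=f$ and $s_i=-g_i$. Let $\mathcal F$ be the feasible set and $\mathcal F^0$ the set where $s_1,\dots,s_m$ are all positive.

**Assumption 2.1.** $\mathcal F$ is bounded and $\mathcal F^0\neq\emptyset$. The functions $g_0,\dots,g_m$ are convex and twice continuously differentiable. For some $k\ge1$, they satisfy $\nabla^2g_i(x)\preceq k\nabla^2g_i(y)$ for all $x,y\in\mathcal F$.

Let $q=m+\rho$ with $\rho>0$. For $x\in\mathcal F^0$ and $z\le z^*$ with $z<f(x)$, put

$$\chi(x)=-\sum_{i=1}^m\log s_i(x),\qquad \phi(x,z)=q\log(f(x)-z)+\chi(x),\qquad \mu=\frac{f(x)-z}{q},$$

$$S=\frac{B_0}{\mu}+\sum_{i=1}^m\Big(\frac{B_i}{s_i}+\frac{\nabla g_i\nabla g_i^{\rm T}}{s_i^2}\Big),\qquad d=-S^{-1}\nabla\phi,\qquad h=\|d\|_S .$$

Here $B_i=\nabla^2g_i(x)$ and $\|v\|_S^2=v^{\rm T}Sv$. The following are Algorithms 3.1 and 3.2 of Ref. 3.

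**Algorithm I.** Take $\rho=\sqrt m$ and $z=z^0=z^*$. In each iteration, minimize $\phi(\cdot,z)$ along $d$.

**Algorithm II.** Take $\rho=\sqrt m+k$ and $z^0\le z^*$. If $h^2\ge1/2$, minimize $\phi(\cdot,z)$ along $d$. Otherwise keep $x$ and replace $z$ by
$$z^+=f(x)-\mu\,[m+h(\rho-1)].$$

We measure accuracy relative to the start, so both algorithms stop when $f(x)-z\le\epsilon(f(x^0)-z^0)$, where $0<\epsilon<1$. A line search on which $\phi$ is unbounded below reaches an optimal point and ends the run. The quality of $x^0$ is measured by
$$X=\chi(x^0)-\min\chi .$$

Call the matrices $B_i$ *admissible* if $k^{-1}\nabla^2g_i(y)\preceq B_i\preceq k\nabla^2g_i(y)$ for all $y\in\mathcal F$. Sections 2–4 use only admissibility, so they also cover Hessians that are computed once and reused. The matrix $S$ is positive definite, because $v^{\rm T}Sv=0$ would keep every slack constant on the line $x+\mathcal Rv$.

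Below, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. Lemma 2.1 and Lemma 2.2(i) are versions of estimates in Ref. 3.

**Lemma 2.1. Comparison of Two Points.** Let $y\in\mathcal F$ and $v=y-x$. For $1\le i\le m$ set

$$\sigma_i=\frac{s_i(y)}{s_i(x)},\qquad D_i=\frac{g_i(y)-g_i(x)-\nabla g_i(x)^{\rm T}v}{s_i(x)} .$$

Define $D_0$ in the same way with denominator $\mu$, and let $D=\sum_{i=0}^mD_i$. Then

$$\frac{f(x)-f(y)}{\mu}+\sum_{i=1}^m\sigma_i-m+D=-\nabla\phi^{\rm T}v\le h\|v\|_S, \tag{1}$$

$$\|v\|_S^2\le 2kD+\sum_{i=1}^m(1-\sigma_i-D_i)^2. \tag{2}$$

*Proof.* We have $D_i\ge 0$ and $\nabla g_i^{\rm T}v/s_i=1-\sigma_i-D_i$. This gives the identity in (1), and the inequality is Cauchy-Schwarz. Taylor's formula gives $v^{\rm T}B_iv/s_i\le2kD_i$ and $v^{\rm T}B_0v/\mu\le 2kD_0$, whence (2). □

**Lemma 2.2. Line Search.**

(i) Minimizing along $d$ reduces $\phi$ by at least $\min(1,h^2)/(8k)$.

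(ii) A stationary point of $\phi(\cdot,z)$ on a line is its unique minimizer on that line.

*Proof.* (i) Let $r=\min(1,h)/(5k)$ and $v=rd/h$. Put $a_i=(\nabla g_i^{\rm T}v+\frac k2v^{\rm T}B_iv)/s_i$. Then $\|a\|\le r+kr^2/2\le1.1r\le 0.22$, and the same bound holds for shorter steps. By Taylor's formula, the segment from $x$ to $x+v$ cannot reach the boundary of $\mathcal F$, and $s_i(x+v)\ge(1-a_i)s_i(x)$. Use $-\log(1-a_i)\le a_i+a_i^2$ for the constraints and concavity of the logarithm for the objective. The change in $\phi$ is at most
$$-rh+\tfrac12kr^2+1.21r^2\le-3.29kr^2\le-\min(1,h^2)/(8k).$$

(ii) Let $x$ be stationary, let $y\in\mathcal F^0$ lie on the line, and put $\gamma=(f(y)-z)/(f(x)-z)$. The identity in (1) reads $\sum\sigma_i+\rho+D=q\gamma$. By Jensen's inequality,
$$\sum\log\sigma_i+\rho\log 1\le q\log\frac{\sum\sigma_i+\rho}{q}\le q\log\gamma .$$
Thus $\phi(y,z)\ge\phi(x,z)$. Equality forces $\sigma=e$ and $D=0$, so $y=x$ by (2). □

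## 3 Known Harmonic Constant

This section treats Algorithm II. We show that its updates keep $z$ well below the objective values along the remaining part of the central path. In Lemmas 3.1–3.3 we assume $h^2<1/2$.

**Lemma 3.1.** For $y\in\mathcal F$ and $0\le r\le1$,

$$\frac{f(y)-z^+}{\mu}\ \ge\ \sum\sigma_i+hr(\sqrt m-1)-h\|\sigma-re\|. \tag{3}$$

In particular, $z^+\le z^*$.

*Proof.* Let $A=(1-r)\sqrt m+r\ge1$ and $B=\|\sigma-re\|$. Then $\|e-\sigma\|\le A+B$ and $\sigma_i-1\le B$. Expanding (2) gives

$$\|v\|_S^2\le(A+B)^2+2(k+B)D+D^2\le(A+k-1+B+D)^2 .$$

Since $A+k-1=\rho-1-r(\sqrt m-1)$, inequality (1) yields

$$\frac{f(y)-z^+}{\mu}\ge\sum\sigma_i+D+h(\rho-1-\|v\|_S)\ge\sum\sigma_i+hr(\sqrt m-1)-hB .$$

For $r=0$ the right side is nonnegative. □

**Lemma 3.2. Distance to the Central Path.** Suppose $0<\nu\le\mu$ and $y\in\mathcal F^0$ satisfies $\nabla f(y)/\nu+\nabla\chi(y)=0$. Then
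$$f(y)-z^+\ge(m-4\sqrt{mk}-11k)\,\nu .$$

*Proof.* Put $r=\nu/\mu$, $\omega=\sigma/r$ and $b=m-(f(y)-z^+)/\nu$. We must show that $b\le4\sqrt{mk}+11k$, so assume $b>0$. Dividing (3) by $r$ gives

$$\sum\omega_i\le m-b-h(\sqrt m-1)+h\|\omega-e\|. \tag{4}$$

By convexity and the condition on $y$,
$$\frac{f(x)-f(y)}\nu\ge-\sum\frac{\nabla g_i(y)^{\rm T}(x-y)}{s_i(y)}\ge\sum\frac1{\sigma_i}-m .$$
Multiply by $r$ and use $(f(x)-f(y))/\mu=m+h(\rho-1)-r(m-b)$. This gives

$$\sum1/\omega_i\le m+h(\rho-1)+rb. \tag{5}$$

Let $J_i=\omega_i+1/\omega_i-2=(\omega_i-1)^2/\omega_i$ and $J=\sum J_i$. Considering $\omega_i\le1$ and $\omega_i>1$ separately, we find $1-\omega_i\le\sqrt{J_i}$ and $|\omega_i-1|\le\sqrt{J_i}+J_i$. Hence
$$\sum(1-\omega_i)\le\sqrt{mJ},\qquad\|\omega-e\|\le\sqrt J+J .$$

Adding (4) and (5) gives $J\le h(k+\sqrt J+J)$, and so $(\sqrt2-1)J\le k+\sqrt J$. Since $k\ge1$, this forces $J\le11k$. Returning to (4),
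$$b\le\sqrt{mJ}+h(\sqrt J+J)\le4\sqrt{mk}+11k .\qquad\Box$$

Let $p=\max(0,\,m-4\sqrt{mk}-11k)$, so that $q-p\le5\sqrt{mk}+12k$. Define

$$\psi(z)=\inf_{y\in\mathcal F^0}\,[\,p\log(f(y)-z)+\chi(y)\,],\qquad\Psi(x,z)=\phi(x,z)-\psi(z),$$

where $\psi=\min\chi$ if $p=0$. The idea comes from the primal-dual analysis of linear programming (Refs. 6–7). There, with $p=m$, the function $\Psi$ is, up to a constant, the primal-dual potential minimized over dual solutions of value $z$. Here $\Psi$ is used only in the analysis.

**Lemma 3.3. Reduction in $\Psi$ by an Update.** $\Psi(x,z^+)\le\Psi(x,z)-1/25$.

*Proof.* Let $a=(z^+-z)/\mu=\rho-h(\rho-1)\ge0.29\rho$. Since $\rho^2\ge q$,
$$\phi(x,z)-\phi(x,z^+)=-q\log(1-a/q)\ge a+a^2/(2q)\ge a+1/25 .$$

It remains to prove $\psi(z^+)\ge\psi(z)-a$, and we may assume $p>0$. Let $z\le\zeta<z^+$. As $\zeta<z^*$, the infimum defining $\psi(\zeta)$ is attained at some $y$. This point satisfies $\nabla f(y)/\nu+\nabla\chi(y)=0$ with $\nu=(f(y)-\zeta)/p$. Because $f(y)-z^+<p\nu$, Lemma 3.2 shows that $\nu>\mu$. Therefore
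$$\psi(z)\le\psi(\zeta)+p\log\Big(1+\frac{\zeta-z}{p\nu}\Big)\le\psi(\zeta)+a .$$
Thus $p\log(f(y')-\zeta)+\chi(y')\ge\psi(z)-a$ for every $y'\in\mathcal F^0$. Let $\zeta\uparrow z^+$. □

**Theorem 3.1.** Suppose that Assumption 2.1 holds and that $z^*-z^0\ge\eta(f(x^0)-z^0)$ with $\eta\ge0$. Then Algorithm II stops after at most

$$1+25k\Big[X+(5\sqrt{mk}+12k)\log\frac1\epsilon+m\log\frac1{\max(\epsilon,\eta)}\Big]$$

iterations.

*Proof.* First let $\eta\ge\epsilon$. By Lemmas 2.2 and 3.3, each iteration reduces $\Psi$ by at least $1/(25k)$. The definition of $\psi$ gives
$$\Psi(x,z)\ge(q-p)\log(f(x)-z),$$
$$\Psi(x^0,z^0)\le(q-p)\log(f(x^0)-z^0)+p\log(1/\eta)+X .$$
If the $j$th iterate fails the stopping test, it follows that
$$j/(25k)\le X+(q-p)\log(1/\epsilon)+p\log(1/\eta).$$
If $\eta<\epsilon$, use the same argument with $p=0$, for which Lemma 3.3 remains valid. □

**Remark 3.1.** Replacing $z^0$ by $2z^0-f(x^0)$ doubles the initial gap and guarantees $\eta\ge1/2$. So one can always obtain $O(k^{3/2}\sqrt{m+k}\log(2/\epsilon)+k(X+m))$ iterations by weakening the initial lower bound.

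## 4 Known Optimal Value

In Algorithm I the quantity $h$ may be small. We show that this happens only when little potential remains to be lost before the gap shrinks substantially. Write $\phi(x)=\phi(x,z^*)$.

**Lemma 4.1.** If $h\le1/2$, then $\rho\le2kh^2$. Moreover, for $y\in\mathcal F^0$ with $\gamma=(f(y)-z^*)/(f(x)-z^*)>0$,
$$\min(1,\gamma)\,[\phi(x)-\phi(y)]\le3kh^2 .$$

*Proof.* By (2), $\|v\|_S\le\sqrt{2kD}+D+\|e-\sigma\|$. Also $h(\sqrt{2kD}+D)\le kh^2+D$. Hence (1) gives, for every $y\in\mathcal F$,

$$q(1-\gamma)+\sum\sigma_i-m\le kh^2+h\|e-\sigma\|. \tag{6}$$

For optimal $y$ we have $\gamma=0$ and $\|e-\sigma\|\le\rho+\sum\sigma_i$. This proves the first claim.

For the second, put $\omega=\sigma/\gamma$, $K_i=\omega_i-1-\log\omega_i$, $K=\sum K_i$ and $\Delta=\phi(x)-\phi(y)$. The left side of (6) equals
$$\rho(1-\gamma+\gamma\log\gamma)+\gamma(\Delta+K),$$
whose first term is nonnegative. The elementary inequality $|\omega_i-1|\le\sqrt{2K_i}+K_i$ gives
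$$h\|e-\sigma\|\le h\rho|1-\gamma|+\gamma h(\sqrt{2K}+K)\le kh^2|1-\gamma|+\gamma(h^2+K).$$
Thus $\gamma\Delta\le3kh^2\max(1,\gamma)$. □

**Theorem 4.1.** Let $\Lambda=X/q+\log(1/\epsilon)$. Under Assumption 2.1, Algorithm I stops after at most
$$1+32k(q+10k)\Lambda+64k^2\log(1+\sqrt m)$$
iterations.

*Proof.* Suppose $x^0,\dots,x^N$ all fail the stopping test. Put
$$G_j=\frac{f(x^j)-z^*}{f(x^0)-z^*}>\epsilon,\qquad\delta_j=\phi(x^j)-\phi(x^{j+1}).$$
From $0\le\phi(x^0)-\phi(x^j)\le X-q\log G_j$ we get $G_j\le \exp(X/q)$ and $\sum_{j<N}\delta_j\le q\Lambda$. By Lemma 2.2, at most $32kq\Lambda$ indices $j<N$ have $h_j>1/2$.

To count the other indices, define
$$H_j=\max_{j\le i\le N}G_i,\qquad E_j=\rho+\sum_{i=j}^{N-1}(H_{i+1}/H_j)^2\delta_i .$$
Let $h_j\le1/2$ and $0<w\le1$, and let $l$ be the last index with $G_l\ge wH_j$. The sum of the $\delta_i$ with $i\ge j$ and $H_{i+1}\ge wH_j$ is $\phi(x^j)-\phi(x^l)$. By Lemma 4.1 this is at most $3kh_j^2/w$. Integrating against $2w\,dw$ gives
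$$E_j\le\rho+6kh_j^2\le8kh_j^2\le64k^2\delta_j .$$

For every $j<N$, with $r=(H_{j+1}/H_j)^2\le1$, we have $E_j\ge r(\delta_j+E_{j+1})$. Hence $r^2E_{j+1}\le rE_j-r^2\delta_j$, and $U_j=H_j^4E_j$ never increases. Put $c=1/(64k^2)$. Since $r-cr^2\le1-c$, we have $U_{j+1}\le(1-c)U_j$ whenever $h_j\le1/2$. Finally,
$$\log(U_0/U_N)\le4\Lambda+\log(1+q\Lambda/\rho)\le5\Lambda+\log(1+\sqrt m).\qquad\Box$$

## 5 Worst-Case Examples

Throughout this section, $m$ and $k$ exceed a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The algorithms see second derivatives only at their iterates, and these can be changed without changing values or gradients there. A similar device appears in lower bounds for second order methods (Ref. 12).

**Lemma 5.1. Prescribing Second Derivatives.** Let $u_1,\dots,u_J$ be distinct reals, let $b_1,\dots,b_J\in[a,a']$ with $0<a\le1\le a'$, and let $\delta>0$. There is a $C^\infty$ function $Q$ such that
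$$Q(u_j)=u_j^2/2,\qquad Q'(u_j)=u_j,\qquad Q''(u_j)=b_j,\qquad a-\delta\le Q''\le a'+\delta .$$
Moreover, $|Q(u)-u^2/2|\le\delta$ everywhere, and $Q(u)=u^2/2$ at distance greater than $\delta$ from all $u_j$.

*Proof.* Given $\delta'>0$, choose an even smooth function $\omega$, supported in $[-1,1]$, with
$$\omega(0)=1,\qquad-\delta'\le\omega\le1,\qquad\int_0^1\omega\,du=\int_0^1u\,\omega\,du=0.$$
To do so, take a narrow bump at $0$ and cancel its two moments with small multiples of two fixed bumps. The solution of $W''=\omega$, $W(0)=W'(0)=0$ vanishes outside $[-1,1]$. For small $r$ and $\delta'$, take
$$Q(u)=u^2/2+\sum_j(b_j-1)\,r^2\,W((u-u_j)/r).\qquad\Box$$

In each example, every nonlinear function is an affine function plus terms $u^2/2$, where $u$ is a coordinate, possibly shifted. In a *model run*, the second derivative of each such term is replaced, in $S$ only, by a number depending on $u$ alone. For a given term, this number lies always in $[1,k/2]$ or always in $[2/k,1]$. The resulting matrices are admissible.

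Any finite part of a model run is a true run on a $k$-harmonically convex program. To see this, replace each term $u^2/2$ by the function $Q$ of Lemma 5.1, with $\delta$ small. The Hessians are diagonal, and each nonzero entry varies by a factor of at most $k$. At the iterates, the values, gradients and matrices $S$ are those of the model run. The line searches therefore agree by Lemma 2.2(ii).

For small $\delta$, the feasible set stays bounded and $X$ changes by at most $1$. In our examples, the argument of each square at the iterates differs from its value at the optimal point $0$. The functions are thus unchanged near $0$, and $z^*$ is unchanged. It therefore suffices to analyze model runs.

**Example 5.1.** Let $\ell=1400$ and $M=m-\ell-2$. Apply Algorithm II to

$$\min\ t\quad\text{s.t.}\quad \frac{u^2}2-t\le0,\quad t-8\le0,\quad -u\le0\ \ (M\text{ times}),\quad \frac{y^2}2-1\le0\ \ (\ell\text{ times}).$$

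Here $z^*=0$. We overstate the curvature in $u$, so that updates occur while the iterate still lags behind the central path. We understate the curvature in $y$, so that every line search ends early. Put

$$s=t-\frac{u^2}2,\qquad b(y)=-\ell\log\Big(1-\frac{y^2}2\Big),\qquad\lambda=\sqrt{\frac k{56\ell}},\qquad Y=\lambda|b'(y)| .$$

The model second derivatives of $u^2/2$ and $y^2/2$ are, respectively,
$$\alpha=k/2,\qquad\beta(y)=56\,(1-y^2/2)\,Y\,(1-Y/\ell)/k .$$
Start from $u=1$, $s=1/(q-1)$, $z=-1/2$, and the $y>0$ for which $Y=1/4$.

The matrix $S$ is block diagonal. Its $y$-entry is
$$\ell\beta/(1-y^2/2)+b'(y)^2/\ell=|b'(y)|/\lambda .$$
Hence $d_y=-\lambda\,\mathrm{sign}(y)$ and $h^2=h_0^2+Y$, where $h_0$ is the $S$-norm of $(d_u,d_t)$. Define also

$$\theta=\sqrt{\frac kq},\qquad w=\frac s\mu,\qquad\Gamma=1-\frac{M\mu}{u^2},\qquad\bar\Gamma=1-\frac Mq\Big(\frac12-\frac z{u^2}\Big).$$

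These satisfy $1/q\le\theta/k$, $\rho/q\le2\theta$, and

$$1-\bar\Gamma=(1-\Gamma)(1-w/q). \tag{7}$$

**Lemma 5.2.** At every iterate of this model run:

- (a) $1/2\le w\le6$;
- (b) $|\bar\Gamma|\le5\theta$;
- (c) $1/7\le Y\le700$;
- (d) $Y\le1/3$ or $h_0^2\ge1/4$.

Each iteration multiplies $u$ by $1+O(\theta/k^2)$.

*Proof.* Initially $w=1$, $\bar\Gamma=(\rho+\ell+2)/q$ and $Y=1/4$, so (a)–(d) hold. Suppose they have held up to the current iterate.

*General estimates.* By (c), $|y|\le Y/(\ell\lambda)\le1/(2\lambda)$ and $2/k\le\beta\le1$. The run is therefore admissible so far, and $z\le0$ by Lemma 3.1. In particular, $u^2\le2q\mu$.

Since $u\le4$ on $\mathcal F$, we have $X\le M\log4+\log q+O(1)\le1.5q$. As $\phi$ has not increased, $t-z\le \exp(1.5)\,q/(q-1)\le5$. Thus $8-t\ge3$, and both $\mu$ and $s$ are $O(1/q)$. By (7), $\Gamma=\bar\Gamma+O(\theta/k)$.

Let $\phi_0=\phi-b(y)$. For $v=(v_u,v_t)$, write $v_s=v_t-uv_u$. With $A=\alpha+Ms/u^2$,

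$$\|v\|_S^2=\frac As v_u^2+\frac{v_s^2}{s^2}+\frac{v_t^2}{(8-t)^2},\qquad
\nabla\phi_0^{\rm T}v=\frac{u\Gamma}\mu v_u+(w-1)\frac{v_s}s+\frac{v_t}{8-t}. \tag{8}$$

By Cauchy-Schwarz,
$$h_0^2\le\frac{wu^2\Gamma^2}{\alpha\mu}+(w-1)^2+1\le\frac{24\Gamma^2}{\theta^2}+26\le651 .$$
Put $\xi=1/(8-t)+d_t/(8-t)^2=O(1)$. The equation $Sd=-\nabla\phi$ becomes

$$\frac{d_u}u=-\frac wA(\Gamma+\xi\mu),\qquad\frac{d_s}s=1-w-\xi s. \tag{9}$$

*A line search.* Since $h^2\ge1/2$, property (d) gives $h_0^2\ge1/6$. By (8), each of $|d_u|/u$, $|d_s|/s$ and $|d_t|/(8-t)$ is at most $h_0$, and $d_u^2/s\le h_0^2/\alpha$. Also
$$\frac{d_t^2}{q\mu^2}\le\frac{2(d_s^2+u^2d_u^2)}{q\mu^2}=O(1/k).$$

Consider step lengths $0\le\tau\le\lambda^{-2}=O(1/k)$. The first slack becomes $s+\tau d_s-\tau^2d_u^2/2$. Hence $u$, $s$ and $8-t$ change by factors $1+O(1/k)$, and $\mu$ changes by a factor $1+O(\tau/k)$. It follows that the second derivative of $\phi_0$ along the ray is $O(1)$, and therefore
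$$P(\tau):=-\frac{d\phi_0}{d\tau}=h_0^2\,(1+O(1/k))\in[1/7,700).$$
Likewise, the squared $S$-norm of $(d_u,d_t)$, measured at the new point, is $h_0^2(1+O(1/k))$.

At $\tau=\lambda^{-2}$, the coordinate $y$ has changed sign and has modulus between $1/(2\lambda)$ and $1/\lambda$. There $db/d\tau\ge\ell/2=700>P$. So the line search ends at some $\tau<\lambda^{-2}$, and stationarity gives $Y^+=P(\tau)$. This proves (c). Cauchy-Schwarz at the new point, applied to the old direction, gives $(h_0^+)^2\ge Y^+(1-O(1/k))$. This proves (d).

By (9),
$$w^+/w=1+\tau\,(1-w+O(1/k)),\qquad u^+/u=1+O(\theta/k^2).$$
The first relation preserves (a). The second shows that $\bar\Gamma$ changes by $O(\theta/k^2)$, which preserves (b) when $|\bar\Gamma|\le\theta$. When $|\bar\Gamma|>\theta$, the sign of $d_u$ is opposite to that of $\bar\Gamma$. Since $\bar\Gamma$ is nondecreasing in $u$, its modulus does not increase.

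*An update.* Since $h^2<1/2$, property (d) forces $Y\le1/3$. Hence (c) and (d) persist. As $h^2\ge Y\ge1/7$,
$$\max(1/3,\,1-2\theta)\le\frac{\mu^+}\mu=\frac{m+h(\rho-1)}q\le1 .$$
From (9) and $|d_s|/s\le h$ we get $w\le2$, so (a) persists.

The update increases $\bar\Gamma$ and keeps it below $1$. This proves (b) if $\theta\ge1/5$. Let $\theta<1/5$, so that $M\ge q/2$. If $\Gamma>0$, then $u^2>M\mu$ and $A\le\alpha+w\le k$, and so
$$\frac12>\frac Asd_u^2=\frac{wu^2}{A\mu}(\Gamma+\xi\mu)^2\ge\frac{(\Gamma+\xi\mu)^2}{4\theta^2}.$$
In all cases, then, $\Gamma\le2\theta$. Thus $1-\Gamma^+=(1-\Gamma)\mu^+/\mu\ge1-4\theta$, and (7) gives $\bar\Gamma^+\le5\theta$. □

**Corollary 5.1.** For $\epsilon\le1/8$, there is a $k$-harmonically convex program with a linear objective, $X\le2q$ and $z^*-z^0\ge(f(x^0)-z^0)/3$, on which Algorithm II takes $\Omega(k^{3/2}\sqrt{m+k}\,\log(1/\epsilon))$ iterations.

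*Proof.* In Example 5.1, $f(x^0)-z^0=q/(q-1)$. Stopping requires $u^2\le2t\le4\epsilon$. By Lemma 5.2, this takes $\Omega((k^2/\theta)\log(1/\epsilon))$ iterations. □

In the next example the iterates creep along a circle, as in Powell's example for Karmarkar's method (Ref. 10).

**Example 5.2.** Minimize $t$ subject to
$$g_1=\tfrac12\,[u^2+(t-1)^2-1]\le0,\qquad g_2=\dots=g_m\equiv-1.$$
Again $z^*=0$. Use the model Hessian $\beta I$ for $g_1$, with $\beta=2/k$. Put $s=-g_1$ and
$$V=\frac{s\,t\,(2-t)}{\beta\mu^2}.$$
Start from $t=1/2$, $z=-\eta$, and the $u>0$ for which $V=1$. For Algorithm I, take $\eta=0$. Then $X\le\log(2kq^2)$, and $z^*-z^0\ge\eta(f(x^0)-z^0)$ when $\eta\le1/2$.

**Lemma 5.3.** Let $\delta=\max(\epsilon,\eta)\le1/8$. In Example 5.2, either algorithm takes $\Omega(kq\log(1/\delta))$ iterations.

*Proof.* Suppose that $z=-\eta$, $\delta\le t\le1/2$ and $1/2\le V\le2$. Then $t\le q\mu\le2t$, so $s/\mu$ and $s/t$ are $O(1/q)$. Put
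$$E=-\nabla g_1^{\rm T}d/s,\qquad H=\beta\|d\|^2/s,\qquad a=-d_t/\mu .$$
The vectors $\nabla g_1=(u,t-1)$ and $(1-t,u)$ are orthogonal, with squared length $1-2s$. Taking their inner products with $Sd=-\nabla\phi$, and using $u^2=t(2-t)-2s$, we obtain

$$E=\frac{1-2s-s(1-t)/\mu}{1-2s+\beta s}=1+O(1/q),\qquad H=\frac{\beta sE^2+su^2/(\beta\mu^2)}{1-2s}=V+O(1/q).$$

Since $h^2=H+E^2=a+E$, we get $a=V+O(1/q)$ and $h>1$. Both algorithms therefore perform a line search.

For the step length $\beta r$ with $0\le r\le4$,
$$\frac1\beta\frac{d\phi}{dr}=-\frac a{1-\beta ra/q}+\frac{rH-E}{1+\beta rE-\beta r^2H/2}=rV-1-V+O(\beta+1/q).$$
So the search ends at $r=1+1/V+O(\beta+1/q)$. It multiplies $s$ by $1+\beta r(E-rH/2)$, and it decreases $t$ and $\mu$ by factors $1-O(\beta/q)$. Consequently,
$$V^+=V+\beta\,[(1-V^2)/2+O(\beta+1/q)]\in[1/2,2].$$
By induction, these estimates hold until $t<\delta$. Stopping requires $t\le\epsilon\le\delta$, which takes $\Omega((q/\beta)\log(1/\delta))$ iterations. □

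The last example is the classical zigzag of steepest descent.

**Example 5.3.** Apply Algorithm I to $f=(u^2+y^2)/2$, with $g_1=(u^2+y^2)/2-1$ and $g_2=\dots=g_m\equiv-1$. Use the true Hessian for $g_1$. For $f$, use the model Hessian $\mathrm{diag}(\alpha,\beta)$ with $\alpha=k/2$ and $\beta=2/k$. Start from $x^0=r(\sqrt\alpha,\sqrt\beta)$.

The potential is an increasing function of $\|x\|$, so each line search minimizes $\|x\|$. The direction is a positive multiple of $-(\mathrm{diag}(\alpha,\beta)+\mu\nabla^2\chi)^{-1}x$. As $r\to0$ we have $\mu\to0$ and $X\to0$. By induction, for each fixed $j$,
$$\frac{x^j}r\to\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)^j\big(\sqrt\alpha,\,(-1)^j\sqrt\beta\big).$$
Since $\alpha/\beta=k^2/4$, the run takes $\Omega(k^2\log(1/\epsilon))$ iterations for small $r$.

Let $N_{\rm I}$ be the largest number of iterations of Algorithm I over all programs satisfying Assumption 2.1, in any dimension, and all starting points with $X\le2q$. Define $N_{\rm II}$ likewise, over initial bounds with $z^*-z^0\ge\eta(f(x^0)-z^0)$.

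**Theorem 5.1. Worst-Case Complexity.** There is an absolute constant $K_0$ such that the following holds for all $m,k\ge K_0$, with exact line search.

(i) For $0<\epsilon\le1/8$ and $0\le\eta\le1/8$,
$$N_{\rm II}=\Theta\Big(k^{3/2}\sqrt{m+k}\,\log\frac1\epsilon+km\log\frac1{\max(\epsilon,\eta)}\Big).$$
This order is attained with a linear objective and at most three variables.

(ii) For $0<\epsilon\le1/m$,
$$N_{\rm I}=\Theta\big(k(m+k)\log(1/\epsilon)\big).$$
This order is attained with two variables, and with a linear objective when $k\le m$.

*Proof.* The upper bounds are Theorems 3.1 and 4.1. For the lower bound in (i), take the slower of Examples 5.1 and 5.2. For (ii), take Example 5.2 if $k\le m$ and Example 5.3 otherwise. Whenever Example 5.2 is used we have $k\le q$, so $X\le2q$. □

**Remark 5.1.** Take the program obtained from Example 5.2 with $\eta=0$, and let $k\le m$ and $\log(1/\epsilon)\ge\sqrt{m/k}$, with $\epsilon\le 1/8$. Started from $z^0=z^*$, Algorithm II takes $\Omega(km\log(1/\epsilon))$ iterations. Started from $z^0=z^*-1/2$, it reaches the same absolute accuracy in $O(k^{3/2}\sqrt m\log(1/\epsilon))$ iterations, by Theorem 3.1.

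## 6 Conclusions

Both iteration bounds of Ref. 3 can be improved without changing the algorithms, and Theorem 5.1 shows how far. When the optimal value is given, the coefficient $mk^2$ drops to $k(m+k)$, so ignorance of $k$ costs only a constant factor at high accuracy. When $k$ is given and the initial lower bound is loose, the coefficient $k(m+k)$ drops to $k^{3/2}\sqrt{m+k}$.

The lower bounds concern these two algorithms, not all methods for (CP). They do not cover small $m$ or $k$, and the examples use redundant constraints. We do not know whether the same orders are attained when every constraint is needed to describe the feasible set.
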